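\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HICM}{\operatorname{HICM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon_n}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{hp}{Assumption}
\renewcommand{\thehp}{\Alph{hp}}

\title{\bf Pivotal and identification-robust inference\\ in linear IV models\\ under unrestricted heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

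\begin{document}
\maketitle

\begin{abstract}
The HICM test of Antoine and Lavergne (2026) for linear IV models is robust to weak identification, and its critical value does not depend on the parameter under test. Its size guarantee requires a consistent estimator of the conditional variance, and entropy conditions on that estimator, on the variance function and on the first stage. We remove these requirements by estimating the variance with a calibrated sequential forecast. The form of the statistic and its critical value are unchanged. With four moments, the null rejection probability is $\alpha+O(n^{-1/2})$ for any distribution of the instruments, uniformly over all parameter values, first stages and variance functions that obey fixed moment and eigenvalue bounds. This follows from a finite-sample bound in which the number of instruments does not appear. Over any totally bounded class of variance functions, local power is the same as with known variances. In contrast, with kernel smoothing and a rule-of-thumb bandwidth, the size of the test can tend to one when there are five or more instruments.
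\end{abstract}

\section{Introduction}

Consider a cross-section from the linear instrumental variables model
\begin{equation}\label{model}
y_i=Y_{2i}'\beta+u_i,\qquad \E(u_i|Z_i)=0,\qquad i=1,\ldots,n,
\end{equation}
with $l$ endogenous regressors $Y_2$ and $k$ exogenous variables $Z$. Tests on $\beta$ that remain valid with weak instruments are well developed, see Staiger and Stock (1997), Stock and Wright (2000) and Moreira (2003). They use a fixed list of instruments and may miss a nonlinear first stage. Antoine and Lavergne (2023) avoid this by using the integrated conditional moment (ICM) statistic of Bierens (1982).

The closest work to ours is Antoine and Lavergne (2026), hereafter AL. Their HICM statistic divides each residual by an estimate of its conditional standard deviation, so that one critical value serves for every $\beta$. Their main result, Theorem 3.1, bounds the asymptotic size by the nominal level $\alpha$. It assumes that the variance estimator is uniformly consistent. It also assumes that the first stage, the variance function and its estimator belong to classes with metric entropy $O(\varepsilon^{-V})$ for some $V<2$. For H\"older classes this means smoothness greater than $k/2$. The instruments and the parameter set must be bounded.

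We show that the same statistic, with a different variance estimator, needs none of these conditions. We also strengthen the conclusion. The rejection probability converges to $\alpha$ exactly, with error $O(n^{-\delta/(2+\delta)})$ under $2+\delta$ moments, $0<\delta\le2$. The result holds conditionally on the instruments, and each observation may have its own variance, so the variances cannot be estimated consistently over our class. What makes this possible is that pivotality requires only a certain weighted average of the variance ratios to be correct, and a sequential forecast can enforce this whatever the true variances are. When the variance function does belong to a totally bounded class, our estimator is consistent and no local power is lost.

Other approaches to heteroskedasticity in ICM-type tests give up one of these features. Bootstrap tests, from Stute, Gonz\'alez Manteiga and Presedo Quindimil (1998) to Escanciano (2026), need no variance estimator, but their statistics are not pivotal. The martingale transform of Stute, Thies and Zhu (1998) uses a consistent variance estimator. The chi-square tests of Jiang and Tsyawo (2022) and Delgado and Raiola (2026) replace the ICM quadratic form by finitely many moments. Robinson (1987) weights by estimated variances without assuming smoothness, but for a fixed distribution, under which his estimator is consistent. We know of no earlier result in which a variance-standardized ICM statistic is pivotal uniformly over all variance patterns.

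Our estimator is an instance of the K29 defensive forecasting algorithm of Vovk, Takemura and Shafer (2005), Vovk, Nouretdinov, Takemura and Shafer (2005) and Vovk (2007). Farina and Perdomo (2026) treat matrix-valued kernels. The idea behind our calibration lemma is due to these authors. We also use Lindeberg's method for martingales, as in Bolthausen (1982), a perturbed test function, as in Kushner (1984), and the symmetrization inequality of G\"otze (1979). Our contribution is to show that calibration can replace consistency in the distribution theory of the statistic, and to obtain the root-$n$ rate.

Section \ref{sec.frame} presents the statistic and the estimator. Section \ref{sec.asy} states the results on size and power. Section \ref{sec.kernel} examines kernel smoothing, and Section \ref{sec.concl} concludes. Proofs are in the supplementary material.

\section{Framework}\label{sec.frame}

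As in AL, we work with model \eqref{model}, which has no separate control variables. Write $Y_i=(y_i,Y_{2i}')'$, $\bZ=(Z_1,\ldots,Z_n)$, and $b=(1,-\beta')'$, with $b_0$ corresponding to $\beta_0$. The null hypothesis is
\[
H_0:\quad \E(Y_i'b_0|\bZ)=0,\qquad i=1,\ldots,n .
\]
For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm.

\subsection{The HICM statistic}

Let $w(z)=\int e^{\im s'z}d\mu(s)$ for a symmetric measure $\mu$. Set $w_{ij}=w(Z_i-Z_j)$ and $W=(w_{ij}/n)_{i,j\le n}$. Given estimators $\hO_i$ of $\Omega_i=\E(Y_iY_i'|\bZ)$, the statistic of AL is
\begin{equation}\label{hicm}
\HICM(\beta)=\sum_{i,j=1}^n W_{ij}\,
\frac{Y_i'b}{(b'\hO_ib)^{1/2}}\,\frac{Y_j'b}{(b'\hO_jb)^{1/2}} .
\end{equation}
Uncentered moments suffice, as AL note, because $b_0'\Omega_ib_0$ is the error variance under $H_0$. The test rejects when $\HICM(\beta_0)$ exceeds $c_{1-\alpha}(\bZ)$, the $1-\alpha$ quantile of $G'WG$ given $\bZ$, where $G\sim N(0,\mI)$ is independent of the data.

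\subsection{A calibrated variance estimator}\label{sec.est}

For $L\ge1$, let $\cK$ be the set of symmetric matrices of order $l+1$ with eigenvalues in $[1/L,L]$. Group the observations into $N=\lfloor n/2\rfloor$ pairs $\{1,2\},\{3,4\},\ldots$, and select one member of each pair by an independent fair coin. Let $I$ be the set of selected indices and $J$ its complement in $\{1,\ldots,n\}$. Let $I(i)$ contain the members of $I$ in the pairs that precede the pair of $i$, with $I(n)=I$ if $n$ is odd. Put $\kappa_{ij}=1+w_{ij}+w_{ij}^2$. For $i=1,\ldots,n$ in turn, define
\begin{equation}\label{Psi}
\Psi_i(\Omega)=\sum_{j\in I(i)}\kappa_{ij}\,e^{-\|\Omega-\hO_j\|}\,
\ip{Y_jY_j'-\hO_j}{\Omega-\hO_j},
\end{equation}
and let $\hO_i$ be a local maximizer of $\Psi_i$ on $\cK$. More generally, $\hO_i$ may be any point of $\cK$, chosen by a fixed measurable rule from $\Psi_i$, such that
\begin{equation}\label{foc}
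\max_{\Omega\in\cK}\ \ip{\nabla\Psi_i(\hO_i)}{\Omega-\hO_i}\le1 .
\end{equation}
The function $\Psi_i$ is continuously differentiable and $\cK$ is convex and compact, so the left side is zero at a local maximizer. Condition \eqref{foc} can be used as a stopping rule for projected gradient ascent.

The estimator has no bandwidth. It does not depend on $\beta$, so it is computed once. Only observations in $I$ update it, but all $n$ observations enter \eqref{hicm}. With iid data the coins are unnecessary. Swapping the members of a pair together with its coin changes neither the statistic nor the critical value, so one may always select the first member. Except in Section \ref{sec.kernel}, $\HICM$ denotes \eqref{hicm} with this estimator.

\subsection{Subvector inference and specification testing}

Let $\mathcal B\subset\R^l$ be the parameter set, which need not be compact. Following AL and the projection method of Dufour (1997), we use
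\[
\HICM^*(\beta_{0,1})=\inf_{\beta\in\mathcal B:\,\beta_1=\beta_{0,1}}\HICM(\beta),
\qquad
\HICM^*=\inf_{\beta\in\mathcal B}\HICM(\beta)
\]
to test a subvector $\beta_1$ and the specification of the model, respectively. Both are compared with $c_{1-\alpha}(\bZ)$.

\section{Asymptotics}\label{sec.asy}

\subsection{Uniform asymptotic validity}

\begin{hp}\label{A}
Given $\bZ$, the $Y_i$ are independent. For some $\delta\in(0,2]$ and $M\ge1$, and for all $i$, $\Omega_i\in\cK$ and $\E(\|Y_i\|^{2+\delta}|\bZ)\le M$.
\end{hp}

\begin{hp}\label{B}
$\mu$ is a symmetric probability measure.
\end{hp}

The moment and eigenvalue conditions of AL imply Assumption \ref{A} for $L$ large enough. The total mass of $\mu$ is only a normalization, since it multiplies the statistic and the critical value alike. The instruments may be deterministic, dependent or unbounded.

Let $\mathcal P_{\beta_0}$ be the set of all distributions that satisfy $H_0$ and Assumption \ref{A} with given $(\delta,L,M)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$, which sum to one, and put
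\[
\lambda_*=\lambda_{\min(9,\operatorname{rank}W)}>0,\qquad \eps=n^{-\delta/(2+\delta)} .
\]
Probabilities include the coin tosses.

\begin{theor}\label{th:level}
Under Assumptions \ref{A} and \ref{B}, there is a constant $c$ depending only on $l$ and $\delta$ such that, for all $n$, all $\beta_0\in\R^l$ and all $P\in\mathcal P_{\beta_0}$, almost surely,
\[
\sup_{x}\Big|\Pr[\HICM(\beta_0)\le x\,|\bZ]-\Pr[G'WG\le x\,|\bZ]\Big|
\le c\,(LM)^c\min\bigg\{\frac{\eps}{\lambda_*^4},\ \Big(\frac{\eps}{\lambda_1^4}\Big)^{1/9}\bigg\}.
\]
\end{theor}

The bound depends on the instruments only through two observed eigenvalues. Since $\lambda_1\ge n^{-2}\sum_{i,j}w_{ij}^2$, the second term gives exact asymptotic size along any sequence of designs for which this average stays away from zero, even if $k$ grows with $n$. The first term gives the rate in the setting of AL.

\begin{corollary}\label{cor}
Let Assumptions \ref{A} and \ref{B} hold with fixed $(\delta,L,M)$ and $\mu$, and let the $Z_i$ be iid from any fixed distribution. Then
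\[
\text{(i)}\quad
\sup_{\alpha\in(0,1)}\ \sup_{\beta_0\in\R^l}\ \sup_{P\in\mathcal P_{\beta_0}}
\Big|\Pr[\HICM(\beta_0)>c_{1-\alpha}(\bZ)]-\alpha\Big|=O(\eps).
\]
(ii) Uniformly over $\beta_0\in\mathcal B$ and $P\in\mathcal P_{\beta_0}$, the tests based on $\HICM^*(\beta_{0,1})$ and $\HICM^*$ reject with probability at most $\alpha+O(\eps)$.

\noindent(iii) If the estimator is computed with $L=\log n$, both statements hold with $O(\eps\log^cn)$ in place of $O(\eps)$.
\end{corollary}

Part (iii) shows that the eigenvalue bounds need not be known. It gives the conclusions of Theorem 3.1 and Corollary 3.1 of AL, with a rate, over a class that contains theirs.

For $\delta=2$ the rate is $n^{-1/2}$. Let $\HICM^o$ denote the infeasible statistic that uses the true $\Omega_i$. No better order holds for $\HICM^o$ over the class of Theorem \ref{th:level}. Indeed, if all $w_{ij}=1$ and $u_i=\pm1$ with equal probabilities, then $\lambda_*=1$ and $\HICM^o(\beta_0)=(n^{-1/2}\sum_iu_i)^2$ has atoms of order $n^{-1/2}$. We do not claim a lower bound for all feasible tests.

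The proof also applies with a scalar residual, such as $y_i-Y_{2i}'\beta_0-X_{1i}'\gamma_0$, in place of the vector $Y_i$. This version allows for controls $X_1$ and places no condition on the regressors, but the estimator must then be recomputed for each parameter value.

\subsection{Asymptotic power}

\begin{hp}\label{C}
For each $n$ the $(Y_i,Z_i)$ are iid. The distribution $P_Z$ of $Z$ and the measure $\mu$ are fixed. Either $\mu$ has support $\R^k$, or $Z$ is bounded and the support of $\mu$ contains a neighborhood of the origin.
\end{hp}

We measure the distance from the null hypothesis by
\[
d_n(\beta)=\sqrt n\,\big\|\E(Y'b|Z)\big\|_{L^2(P_Z)}\big/\|b\| .
\]
Local alternatives are those with bounded $d_n(\beta)$. They include fixed values of $\beta$ under weak identification and Pitman alternatives under strong identification.

\begin{theor}\label{th:oracle}
Let Assumptions \ref{A}, \ref{B} and \ref{C} hold with fixed $\delta$, $M$ and $L=L_0$. Suppose that $\E(YY'|Z=\cdot)$ belongs to a fixed totally bounded subset of $L^2(P_Z)$. Compute the estimator with $L=L_0$ or with $L=\log n$. Then, uniformly over such distributions, $n^{-1}\sum_i\E\|\hO_i-\Omega_i\|^2\to0$ and
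\[
\sup_{\beta\in\R^l}\frac{\E\big|\HICM(\beta)^{1/2}-\HICM^o(\beta)^{1/2}\big|}{1+d_n(\beta)}\to0 .
\]
\end{theor}

The feasible and infeasible statistics thus have the same limit distributions under local alternatives. No entropy rate is required. The theorem covers any single measurable variance function, as well as the classes considered by AL.

\subsection{Asymptotic power of subvector and specification tests}

The next result places no regularity condition on the variance function.

\begin{theor}\label{th:power}
Let Assumptions \ref{A}, \ref{B} and \ref{C} hold with fixed $(\delta,L,M)$. Suppose that $\E(Y|Z)=A_n\Phi(Z)$, where $\Phi$ is a fixed square-integrable vector function and the matrices $A_n$ are arbitrary. For any sequence of such distributions and any sets $\mathcal B_n\subset\R^l$ with $\inf_{\beta\in\mathcal B_n}d_n(\beta)\to\infty$,
\[
\Pr\Big[\inf_{\beta\in\mathcal B_n}\HICM(\beta)>c_{1-\alpha}(\bZ)\Big]\to1 .
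\]
\end{theor}

Taking $\mathcal B_n$ to be a point, a section of $\mathcal B$, or $\mathcal B$ itself covers the three tests. The condition on $\E(Y|Z)$ includes the weak, semi-strong and strong first stages in Theorem 3.2 of AL, and a misspecification in any fixed direction. It does not include every alternative allowed in their Theorem 3.3.

\section{Behavior with kernel smoothing}\label{sec.kernel}

The change of estimator matters. One of the two kernel estimators that AL propose is
\begin{equation}\label{NW}
\hO_i=\sum_{j=1}^n\ell_{ij}Y_jY_j',\qquad
\ell_{ij}=\frac{K((Z_i-Z_j)/h)}{\sum_{m}K((Z_i-Z_m)/h)} .
\end{equation}

\begin{prop}\label{prop}
Let $Z$ be uniform on $[0,1]^k$ with $k\ge5$, and let Assumptions \ref{B} and \ref{C} hold. Let $Z$, $u$ and $Y_2$ be independent, with $\Pr(u=2)=1/3$, $\Pr(u=-1)=2/3$, and $Y_2=\pm1$ with equal probabilities. Let $\beta=0$. If \eqref{hicm} is computed with \eqref{NW}, a Gaussian kernel $K$ and $h\asymp n^{-1/(k+4)}$, then $\Pr[\HICM(0)>c_{1-\alpha}(\bZ)]\to1$.
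\end{prop}

The errors here are bounded and homoskedastic. The test fails because each skewed error enters its own weight. This does not contradict AL, who assume rather than verify their conditions on the estimator. In the same model, Corollary \ref{cor} gives a rejection probability of $\alpha+O(n^{-1/2})$.

\section{Concluding remarks}\label{sec.concl}

With a calibrated variance estimator, the HICM statistic is pivotal without any regularity of the variance function or of the first stage. Its size error is of order $n^{-1/2}$ under four moments, and it keeps the local power of the infeasible test over totally bounded classes of variance functions. The subvector and specification tests remain conservative. The estimator depends on the order of the observations, and we have not optimized the constants in our bounds or studied small samples by simulation.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
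Antoine, B. and P. Lavergne (2023). Identification-robust nonparametric inference in a linear IV model. \emph{J. Econometrics} 235, 1--24.

Antoine, B. and P. Lavergne (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

Bentkus, V. (2005). A Lyapunov-type bound in $\R^d$. \emph{Theory Probab. Appl.} 49, 311--323.

Bierens, H. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.

Delgado, M. and A. Raiola (2026). Regression model checks using data-dependent partitions. arXiv:2611.36087.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65, 1365--1387.

Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.

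Farina, G. and J. C. Perdomo (2026). Defensive generation. arXiv:2602.21390.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} 50, 333--355.

Jiang, F. and E. S. Tsyawo (2022). A consistent ICM-based $\chi^2$ specification test. arXiv:2208.13370.

Kushner, H. (1984). \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press.

Moreira, M. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.

Petrov, V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

Robinson, P. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55, 875--891.

Staiger, D. and J. Stock (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65, 557--586.

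Stock, J. and J. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.

Stute, W., W. Gonz\'alez Manteiga and M. Presedo Quindimil (1998). Bootstrap approximations in model checks for regression. \emph{J. Amer. Statist. Assoc.} 93, 141--149.

Stute, W., S. Thies and L.-X. Zhu (1998). Model checks for regression: an innovation process approach. \emph{Ann. Statist.} 26, 1916--1934.

Vovk, V. (2007). Non-asymptotic calibration and resolution. \emph{Theoret. Comput. Sci.} 387, 77--89.

Vovk, V., I. Nouretdinov, A. Takemura and G. Shafer (2005). Defensive forecasting for linear protocols. arXiv:cs/0506007.

Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. arXiv:cs/0505083.
\par}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:level}}

We first show that the estimator is calibrated. We then replace the standardized residuals by Gaussian variables, using calibration to control the accumulated errors in variance. Finally, we use the observations in $J$ to pass from smooth functions to distribution functions without loss in the rate.

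\subsubsection{Notations and preliminary results}

In this subsection we condition on $\bZ$. The letter $c$ denotes constants that depend only on $l$ and $\delta$. The letter $C$ denotes constants in $[1,c(LM)^c]$. Both may change from line to line. We may assume $n\ge C$, since the bound is trivial otherwise. Put $p=1+\delta/2$, so that $n^{1/p}=n\eps$. The statistic is invariant to rescaling $b$, so we take $\|b\|=1$ in all the proofs.

Let $\phi_i$ be the columns of $W^{1/2}$, and write $W_A=\sum_{i\in A}\phi_i\phi_i'$ for $A\subset\{1,\ldots,n\}$. Then $\|\phi_i\|^2=1/n$, $W_I+W_J=W$, and $S'WS=\|\sum_iS_i\phi_i\|^2$. The matrix $(\kappa_{ij})$ is positive semidefinite, so there are vectors $\psi_i\in\R^n$ with $\psi_i'\psi_j=\kappa_{ij}$. For real numbers $a_i$,
\begin{equation}\label{psi}
\Big\|\sum a_i\psi_i\Big\|^2=\Big(\sum a_i\Big)^2+n\Big\|\sum a_i\phi_i\Big\|^2+n^2\Big\|\sum a_i\phi_i\phi_i'\Big\|^2 .
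\end{equation}
For symmetric $B$, put $|B|_*=|\tr B|+\|B\|$ and $\cL_B=\frac12\sum_{j,m}B_{jm}\partial_j\partial_m$.

We use three published results.
\begin{itemize}
\item[(R)] (Pinelis 1994, Theorem 4.1.) For martingale differences $h_i$ in a Hilbert space and $q\ge2$,
\[
\E\Big\|\sum h_i\Big\|^q\le c_q\,\E\Big(\sum\E(\|h_i\|^2|\mathcal F_{i-1})\Big)^{q/2}+c_q\sum\E\|h_i\|^q .
\]
\item[(E)] (Esseen's inequality; Petrov 1995, Theorem 5.1.) For distribution functions $F_1,F_2$ with characteristic functions $\varphi_1,\varphi_2$, and $T>0$,
\[
\sup_x|F_1(x)-F_2(x)|\le c\int_{-T}^T\frac{|\varphi_1(t)-\varphi_2(t)|}{|t|}dt+c\sup_x\,[F_2(x+1/T)-F_2(x)] .
\]
\item[(B)] (Bentkus 2005.) Let $X_j$ be independent centered vectors in $\R^r$ whose sum has invertible covariance $\Sigma$. The probabilities that $\sum X_j$ and $N(0,\Sigma)$ assign to any convex set differ by at most $cr^{1/4}\sum\E\|\Sigma^{-1/2}X_j\|^3$.
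\end{itemize}

\subsubsection{Calibration}

Identify the symmetric matrices of order $l+1$ with $\R^d$, $d=(l+1)(l+2)/2$. Let $\pi$ be the probability density on $\R^d$ proportional to $(1+\|\omega\|^2)^{-(d+3)/2}$. It has finite second moments, and its characteristic function is the Mat\'ern function $\chi(x)=(1+\|x\|)e^{-\|x\|}$. Thus $-\nabla\chi(x)=e^{-\|x\|}x$, and
\[
\Gamma(x):=-\nabla^2\chi(x)=\int\omega\omega'e^{\im\ip{\omega}{x}}\pi(\omega)d\omega,\qquad\Gamma(0)=\mI .
\]
From \eqref{Psi},
\begin{equation}\label{grad}
\nabla\Psi_i(\Omega)=\sum_{j\in I(i)}\kappa_{ij}\,\Gamma(\Omega-\hO_j)\,(Y_jY_j'-\hO_j).
\end{equation}

For a smooth compactly supported $g$, write $g(\Omega)=\int\check g(\omega)e^{\im\ip{\omega}{\Omega}}d\omega$ and $\mathcal N(g)^2=\int|\check g|^2/\pi$. This is a Sobolev norm of order $(d+3)/2$. We shall use the functions
\begin{equation}\label{tests}
\log(b'\Omega b),\qquad (b'\Omega b)^{-1/2},\qquad \tfrac12\|\Omega\|^2-\log\det\Omega,\qquad\ip{B}{\Omega}\ \ (\|B\|=1).
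\end{equation}
Each is multiplied by a smooth cutoff that equals one near $\cK$ and vanishes at distance $1/(2L)$ or more from $\cK$. The derivatives of any fixed order and the volume of the support are bounded by powers of $L$. Hence $\mathcal N(g)\le C$ for each of them, uniformly in $b$ and $B$.

\begin{lem}\label{lem:cal}
Let $A$ consist of the first $m$ elements of $I$, or of the first $m$ elements of $J$, for a nonrandom $m$. Under Assumptions \ref{A} and \ref{B}, whether or not $H_0$ holds,
\[
\bigg(\E\Big\|\sum_{i\in A}\ip{\Omega_i-\hO_i}{\nabla g(\hO_i)}\,\psi_i\Big\|^p\bigg)^{1/p}\le C\,\mathcal N(g)\,n\eps .
\]
\end{lem}

\begin{proof}
Regard $L^2(\pi;\mathbb C^n)$ as a real Hilbert space. For $R\in\R^d$, let $\Xi_i(R)$ be its element $\omega\mapsto\ip{R}{\omega}e^{\im\ip{\omega}{\hO_i}}\psi_i$. Then
\begin{equation}\label{Xi}
\ip{\Xi_j(R)}{\Xi_i(\tilde R)}=\kappa_{ij}\ip{\Gamma(\hO_i-\hO_j)R}{\tilde R},\qquad\|\Xi_i(R)\|^2=3\|R\|^2 .
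\end{equation}
Put $D_A=\sum_{i\in A}\Xi_i(\Omega_i-\hO_i)$. The sum in the lemma equals $\im\int\check g(\omega)D_A(\omega)d\omega$, whose norm is at most $\mathcal N(g)\|D_A\|$. It suffices to prove $\E\|D_A\|^p\le Cn$. An unpaired last observation adds a term of norm at most $C$, so let $m\le N$.

In a Hilbert space the gradient of $\|\cdot\|^p$ is H\"older continuous of order $p-1$. Applying this after adding one coordinate equal to one gives
\[
(1+\|X+h\|^2)^{p/2}\le(1+\|X\|^2)^{p/2}+p(1+\|X\|^2)^{p/2-1}\ip{X}{h}+c\|h\|^p .
\]
Let $\mathcal H_m$ be generated by the coins and the observations of the first $m$ pairs. Consider an adapted process $X_m$ with $X_0=0$ whose increments $h_m$ satisfy
\begin{equation}\label{drift}
\E(\ip{X_{m-1}}{h_m}|\mathcal H_{m-1})\le1,\qquad \E\|h_m\|^p\le C .
\end{equation}
Since $p\le2$, the previous inequality yields $\E\|X_m\|^p\le Cn$. We apply this three times. Let $I_m$ and $J_m$ be the first $m$ elements of $I$ and $J$. Note that $\hO_{2m-1}$ and $\hO_{2m}$ are $\mathcal H_{m-1}$-measurable.

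First take $X_m=\sum_{i\in I_m}\Xi_i(Y_iY_i'-\hO_i)$. Let $i$ be the selected member of pair $m$. By \eqref{grad} and \eqref{Xi}, the mean of $\ip{X_{m-1}}{h_m}$ given $\mathcal H_{m-1}$ and coin $m$ is $\ip{\nabla\Psi_i(\hO_i)}{\Omega_i-\hO_i}$. This is at most one by \eqref{foc}, because $\Omega_i\in\cK$. Also $\|Y_iY_i'\|^p=\|Y_i\|^{2+\delta}$, so \eqref{drift} holds.

Second, $X_m-D_{I_m}=\sum_{i\in I_m}\Xi_i(Y_iY_i'-\Omega_i)$ is a martingale that satisfies \eqref{drift}.

Third, the $m$th increment of $D_{I_m}-D_{J_m}$ is an $\mathcal H_{m-1}$-measurable vector of norm at most $C$, multiplied by the sign that coin $m$ determines. This is also a martingale that satisfies \eqref{drift}. The triangle inequality completes the proof.
\end{proof}

\subsubsection{Gaussian replacement}

Assume $H_0$ and let $u_i=Y_i'b_0$. We first truncate the errors. Put $m_i=\E u_i1\{|u_i|>\sqrt n\}$, so that $|m_i|\le Mn^{-(1+\delta)/2}$. Take independent Bernoulli variables $B_i$ with means $|m_i|/\sqrt n$, and set
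\[
\tilde u_i=u_i1\{|u_i|\le\sqrt n\}+\sqrt n\,\operatorname{sign}(m_i)B_i .
\]
Then $\E\tilde u_i=0$, $|\tilde u_i|\le2\sqrt n$, $\E|\tilde u_i|^{2+\delta}\le C$, and $|\E\tilde u_i^2-\E u_i^2|\le Cn^{-\delta/2}$. The probability that $\tilde u_i\ne u_i$ for some $i$ is at most $2Mn^{-\delta/2}\le C\eps$. It therefore suffices to study $\|\sum S_i\phi_i\|^2$, where
\[
S_i=\tilde u_i/(b_0'\hO_ib_0)^{1/2},\qquad v_i=\E\tilde u_i^2/(b_0'\hO_ib_0)\in[1/C,C].
\]
The $\hO_i$ are still computed from the original data.

Given the coins, relabel the observations so that $I=\{1,\ldots,N\}$ and $J=\{N+1,\ldots,n\}$, keeping the order within each set. Let $\mathcal F_m$ be generated by all the coins and by $(Y_i,B_i)_{i\le m}$, and put $\cG=\mathcal F_N$. Then $\hO_m$ is $\mathcal F_{\min(m-1,N)}$-measurable. Given $\mathcal F_{m-1}$, the variable $S_m$ has mean zero and variance $v_m$. Given $\cG$, the $S_j$, $j>N$, are independent. Moreover,
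\begin{equation}\label{third}
|S_m|\le C\sqrt n,\qquad \E(|S_m|^3|\mathcal F_{m-1})\le Cn^{\max(1-\delta,0)/2}\le C\sqrt n\,\eps .
\end{equation}

Let $\Delta_m=\sum_{i\le m}(v_i-1)\phi_i\phi_i'$, which is $\mathcal F_{\min(m-1,N)}$-measurable. For $g(\Omega)=\log(b_0'\Omega b_0)$ we have
\[
\ip{\Omega_i-\hO_i}{\nabla g(\hO_i)}=\frac{b_0'\Omega_ib_0}{b_0'\hO_ib_0}-1,
\]
which is within $C\eps$ of $v_i-1$. Lemma \ref{lem:cal} and \eqref{psi} give
\begin{equation}\label{balance}
\max_{m\le n}\big(\E|\Delta_m|_*^p\big)^{1/p}\le C\eps .
\end{equation}

Take independent standard normal $G_i$ and define $H_m=\sum_{i\le m}S_i\phi_i+\sum_{i>m}G_i\phi_i$. Whatever the coins, $\|H_0\|^2$ is distributed as $G'WG$. Write
\[
H_m=U_m+V_m+S_m\phi_m,\qquad H_{m-1}=U_m+V_m+G_m\phi_m,
\]
where $U_m$ collects the terms with index in $I\setminus\{m\}$ and $V_m$ those with index in $J\setminus\{m\}$. By (R), moments of any fixed order of $\|U_m\|$ given the coins are bounded by $C$. The same holds for any subsum of $V_m$ given $\cG$.

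For a smooth function $f$ with derivatives of polynomial growth, put
\[
F_m(x)=\E[f(x+V_m)|\cG].
\]
For $m\le N$ the vector $V_m$ has only Gaussian terms, and $F_m$ depends only on the coins. So $F_m$ is $\mathcal F_{m-1}$-measurable for every $m$.

\begin{lem}\label{lem:lind}
Let $\cE$ be an event determined by the coins, with $\Pr(\cE)\ge1/2$, and let $1\le m^*\le n$. Suppose that on $\cE$, for all $m\le m^*$, all $x$, all unit vectors $e$ and all symmetric $B$,
\begin{equation}\label{smooth}
|\partial_e^j\cL_BF_m(x)|\le\gamma\,|B|_*(1+\|x\|)^4,\qquad j=0,1,2,
\end{equation}
where $\gamma$ is nonrandom. Then $|\E[f(H_{m^*})-f(H_0)\,|\,\cE]|\le C\gamma\eps$.
\end{lem}

\begin{proof}
All expectations are conditional on $\cE$, which at most doubles the bound in \eqref{balance}. Define
\[
K_m=\E\big[f(H_m)-\cL_{\Delta_m}f(H_m)\big],\qquad K_0=\E f(H_0).
\]
Given $\cG$, the vector $V_m$ is independent of $(U_m,S_m,G_m)$, so we can integrate it out. Abbreviate $F=F_m$, $U=U_m$, $\phi=\phi_m$. Since $\Delta_m-\Delta_{m-1}=(v_m-1)\phi\phi'$, we get $K_m-K_{m-1}=T_1-T_2-T_3$, where
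\begin{align*}
T_1&=\E\big[F(U+S_m\phi)-F(U+G_m\phi)-(v_m-1)\cL_{\phi\phi'}F(U)\big],\\
T_2&=\E\big[(v_m-1)\{\cL_{\phi\phi'}F(U+G_m\phi)-\cL_{\phi\phi'}F(U)\}\big],\\
T_3&=\E\big[\cL_{\Delta_m}F(U+S_m\phi)-\cL_{\Delta_m}F(U+G_m\phi)\big].
\end{align*}
Condition on $\mathcal F_{m-1}$ and $(G_i)_{i>m}$. This fixes $F$, $U$, $v_m$ and $\Delta_m$, while $S_m$ and $G_m$ are centered with variances $v_m$ and $1$.

In $T_1$, the Taylor terms of order at most two cancel. Since $\partial_e^3=2\partial_e\cL_{ee'}$, \eqref{smooth} bounds the remainder, and \eqref{third} gives $|T_1|\le C\gamma\eps/n$. The mean value theorem gives $|T_2|\le C\gamma n^{-3/2}\le C\gamma\eps/n$. In $T_3$, the terms of order at most one cancel. By H\"older's inequality and \eqref{balance},
\[
|T_3|\le C\gamma n^{-1}\,\E\big[|\Delta_m|_*(1+\|U\|)^4\big]\le C\gamma\eps/n .
\]
Summing over $m$ yields $|K_{m^*}-K_0|\le C\gamma\eps$. Finally, \eqref{smooth} with $j=0$ and H\"older's inequality give $|\E\cL_{\Delta_{m^*}}f(H_{m^*})|\le C\gamma\eps$.
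\end{proof}

\subsubsection{Decay of characteristic functions}

\begin{lem}\label{lem:decay}
Suppose $\lambda=\lambda_9>0$, and let $A$ be a set of indices with $\|W_A-W/10\|\le\lambda/100$. Let $\zeta_j$, $j\in A$, be independent and centered, with $\E\zeta_j^2\ge1/C$ and $\E|\zeta_j|^{2+\delta}\le C$. Then, for $|t|\le\sqrt n$,
\[
\sup_x\Big|\E\exp\Big(\im t\Big\|x+\sum_{j\in A}\zeta_j\phi_j\Big\|^2\Big)\Big|\le C(1+\lambda|t|)^{-17/4}.
\]
\end{lem}

\begin{proof}
Put $\tau=\lambda|t|$ and $\theta=\tau^{-1/18}$. We may assume $\theta\le1/4$, since otherwise $\tau$ is bounded by an absolute constant. As $n\ge t^2$, we have $n\theta\ge n\theta\lambda^2\ge\tau\ge1$.

By the moment conditions, there is $a\in[1,C]$ such that $\Pr(|\zeta_j|\le a)\ge1/2$ and the law $\nu_j$ of $\zeta_j$ given $|\zeta_j|\le a$ has variance at least $1/C$. The law of $\zeta_j$ dominates $2\theta\nu_j$. We can thus generate the $\zeta_j$ as follows. Each index is placed independently in $A_1$, in $A_2$, or in neither, with probabilities $\theta$, $\theta$ and $1-2\theta$. In the first two cases $\zeta_j$ is drawn from $\nu_j$, and in the third from the remaining part of its law.

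Write $W_r=W_{A_r}$ for $r=1,2$. By (R) and $n\theta\ge1$, the tenth moments of $\|W_r-\theta W_A\|$ and $\tr(W_r-\theta W_A)$ are at most $c(\theta/n)^5$. So, outside an event of probability $c(n\theta\lambda^2)^{-5}\le c\tau^{-5}$,
\[
\|W_r-\theta W/10\|\le\theta\lambda/50,\qquad \tr W_r\le2\theta,\qquad r=1,2 .
\]
Fix such sets $A_1,A_2$, and absorb the terms outside them into $x$. The nine largest eigenvalues of $W_1$ are at least $0.08\,\theta\lambda$. On the span of the corresponding eigenvectors, the quadratic form of $W_2$ is at least $0.04\,\theta\lambda$, because $\|W_1-W_2\|\le0.04\,\theta\lambda$. Hence
\begin{equation}\label{nine}
W_1^{1/2}W_2W_1^{1/2}\ \text{has nine eigenvalues of at least}\ 0.003\,\theta^2\lambda^2 .
\end{equation}

Let $X_r=\sum_{j\in A_r}\zeta_j\phi_j$. Symmetrizing each $\zeta_j$ and using $\cos z\le1-z^2/3$ for $|z|\le1$ gives
\begin{equation}\label{cf}
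|\E e^{\im s'X_r}|\le\exp(-s'W_rs/C)\qquad\text{for }\|s\|\le\sqrt n/(2a).
\end{equation}
Let $\tilde X$ be the difference of two independent copies of $X_1$. Apply the Cauchy--Schwarz inequality to the expectation over $X_2$, expand the squared modulus of the expectation over $X_1$, and then use \eqref{cf}:
\begin{align*}
\big|\E e^{\im t\|x+X_1+X_2\|^2}\big|^2
&\le\E\big|\E(e^{2\im t\tilde X'X_2}|\tilde X)\big|\\
&\le\E\exp(-t^2\tilde X'W_2\tilde X/C)+\Pr(\|\tilde X\|>1/(4a)).
\end{align*}
Let $\xi\sim N(0,2W_2/C)$ be independent of everything else. The first term equals $\E e^{\im t\xi'\tilde X}=\E|\E(e^{\im t\xi'X_1}|\xi)|^2$. By \eqref{cf} again, it is at most
\[
\E\exp(-t^2\xi'W_1\xi/C)+\Pr(\|\xi\|>1/(2a)).
\]
By \eqref{nine}, this Gaussian expectation satisfies
\[
\det\big(\mI+t^2W_1^{1/2}W_2W_1^{1/2}/C\big)^{-1/2}\le C(\theta\tau)^{-9}=C\tau^{-17/2}.
\]
Since $\tr W_r\le2\theta$ and $n\theta\ge1$, the $q$th moments of $\|\xi\|$ and, by (R), of $\|\tilde X\|$ are at most $C\theta^{q/2}$ for any fixed $q\ge2$. With $q=306$, both probabilities are at most $C\tau^{-17/2}$. Take square roots and add the probability of the exceptional event.
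\end{proof}

\subsubsection{Main proof}

Since $G'WG$ is a weighted sum of independent $\chi_1^2$ variables, it falls in an interval of length $h$ with probability at most $(h/\lambda_1)^{1/2}$. If $\lambda_2>0$, this probability is also at most $h/(2\lambda_2)$.

For $f(x)=e^{\im t\|x\|^2}$ we have $\cL_Bf(x)=(\im t\tr B-2t^2x'Bx)f(x)$. It follows that, for $j\le2$, $\partial_e^j\cL_Bf(x)$ is a sum of at most $c$ terms of the form
\begin{equation}\label{poly}
\Lambda(x,\ldots,x)f(x),
\end{equation}
where $\Lambda$ is a multilinear form of order between zero and four whose operator norm is at most $c|t|(1+|t|)^3|B|_*$.

\medskip\noindent\emph{The bound in terms of $\lambda_1$.}
By \eqref{poly}, condition \eqref{smooth} holds for all coins with $\gamma=C|t|(1+|t|)^3$. By Lemma \ref{lem:lind} and (E), the Kolmogorov distance between $\|H_n\|^2$ and $\|H_0\|^2$ is at most $C\eps T^4+c(\lambda_1T)^{-1/2}$ for every $T\ge1$. We may assume $\rho=\eps/\lambda_1^4\le1$. The choice $T=\rho^{-2/9}/\lambda_1$ gives $C\rho^{1/9}$.

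\medskip\noindent\emph{The bound in terms of $\lambda=\lambda_*$.}
We may assume $\eps/\lambda^4\le1/C$, and hence $\sqrt n\lambda\ge250$. Let
\[
\cE=\{\|W_J-W/2\|\le\lambda/100\}.
\]
The coins are independent, so $\E\|W_J-W/2\|^2\le1/n$. Therefore $\Pr(\cE^c)\le10^4/(n\lambda^2)$, which is at most $1/2$ and at most $C\eps/\lambda^4$. It suffices to bound the Kolmogorov distance given $\cE$. We distinguish two cases.

\medskip\noindent\emph{Case 1: $W$ has rank at least nine.}
Fix $m$ and coins in $\cE$. If the indices of $J\setminus\{m\}$ are assigned independently and uniformly to five groups $A_1,\ldots,A_5$, then $\E\sum_r\|W_{A_r}-W_{J\setminus\{m\}}/5\|^2\le1/n$. So there is a partition with
\[
\|W_{A_r}-W/10\|\le\lambda/500+2/\sqrt n\le\lambda/100,\qquad r=1,\ldots,5 .
\]
Split $V_m=V^1+\cdots+V^5$ accordingly. The five parts are independent given $\cG$.

Evaluate \eqref{poly} at $x+V_m$ and expand $\Lambda$ by multilinearity. Each resulting term has at most four arguments, so some $V^r$ appears in $f$ only. Integrate over this $V^r$ first, using Lemma \ref{lem:decay} conditionally on $\cG$, and bound the remaining factors by their moments. For $|t|\le\sqrt n$, this proves \eqref{smooth} with
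\[
\gamma=C|t|(1+|t|)^3(1+\lambda|t|)^{-17/4}.
\]
By Lemma \ref{lem:lind} and (E) with $T=\sqrt n$, the Kolmogorov distance given $\cE$ is at most
\[
C\eps\int_0^\infty(1+t)^3(1+\lambda t)^{-17/4}dt+\frac{c}{\lambda\sqrt n}\le\frac{C\eps}{\lambda^4}.
\]

\noindent\emph{Case 2: $W$ has rank $r\le8$.}
We work in the range of $W$, identified with $\R^r$. On $\cE$, the smallest eigenvalue of $W_J$ is at least $\lambda/4$. Given $\cG$, the sum $\sum_{j>N}S_j\phi_j$ has independent terms and covariance $\Sigma=W_J+\Delta_n-\Delta_N$, which lies between $W_J/C$ and $CW_J$.

By (B) and \eqref{third}, replacing this sum by $N(0,\Sigma)$ changes the probability of any ball by at most $C\eps\lambda^{-3/2}$. The Kullback--Leibler divergence between $N(0,\Sigma)$ and $N(0,W_J)$ is at most $C\|W_J^{-1/2}(\Sigma-W_J)W_J^{-1/2}\|^2$. By Pinsker's inequality, their total variation distance is at most $C\|\Delta_n-\Delta_N\|/\lambda$. With \eqref{balance}, the Kolmogorov distance between $\|H_n\|^2$ and $\|H_N\|^2$ given $\cE$ is thus at most $C\eps\lambda^{-3/2}$.

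Now let $f$ be smooth and compactly supported, with values in $[0,1]$. For $m\le N$, $F_m$ is the convolution of $f$ with the $N(0,W_J)$ density. Its derivatives of order $j\le4$ are bounded by $c\lambda^{-j/2}$, whatever $f$ is. Lemma \ref{lem:lind} with $m^*=N$ and $\gamma=c\lambda^{-2}$ gives
\[
|\E[f(H_N)-f(H_0)|\cE]|\le C\eps\lambda^{-2}.
\]
Letting $f$ converge pointwise to the indicator of a closed ball completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

Let $w_z=w(\cdot-z)$, a unit vector in the reproducing kernel Hilbert space of $w$. The operator $Q=\E(w_Z\otimes w_Z)$ has trace one and some rank $r\in[1,\infty]$. Its sample analog $Q_n$ has the same positive eigenvalues as $W$, and has rank at most $r$ almost surely. In Hilbert--Schmidt norm, $\E\|Q_n-Q\|^2\le1/n$. By Weyl's and Chebyshev's inequalities, with probability $1-O(1/n)$, $\lambda_*$ is at least half the $\min(9,r)$th eigenvalue of $Q$. That eigenvalue is a fixed positive number.

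Given $\bZ$, the distribution of $G'WG$ is continuous, so Theorem \ref{th:level} gives (i). Part (ii) follows because both minimized statistics are at most $\HICM(\beta_0)$. For (iii), Assumption \ref{A} holds with $L=\log n$ for large $n$, and the bound of Theorem \ref{th:level} is polynomial in $L$. \qed

\subsection{Proof of Theorem \ref{th:oracle}}

Let $\mathcal W$ be the linear span of the functions $w_z$, and let $\|\cdot\|_w$ be the norm of the reproducing kernel Hilbert space. For $g\in\mathcal W$, the Cauchy--Schwarz inequality and \eqref{psi} give
\begin{equation}\label{rkhs}
\Big|\sum a_ig(Z_i)\Big|\le\sqrt n\,\|g\|_w\Big\|\sum a_i\phi_i\Big\|\le\|g\|_w\Big\|\sum a_i\psi_i\Big\| .
\end{equation}
If a finite signed measure annihilates $\mathcal W$, its Fourier transform vanishes on the support of $\mu$. The measure is then zero if $\mu$ has full support. By analyticity, it is also zero if it has bounded support and the support of $\mu$ contains a neighborhood of the origin. Under Assumption \ref{C}, $\mathcal W$ is therefore dense in $L^2(P_Z)$, and it is uniformly dense in the continuous functions on any cube.

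Let $g_0(\Omega)=\frac12\|\Omega\|^2-\log\det\Omega$, so that $\nabla g_0(\Omega)=\Omega-\Omega^{-1}$. Define
\[
D_i=\ip{\Omega_i-\hO_i}{\nabla g_0(\Omega_i)-\nabla g_0(\hO_i)}
=\|\Omega_i-\hO_i\|^2+\sum_r(\rho_{ir}+\rho_{ir}^{-1}-2),
\]
where the $\rho_{ir}$ are the eigenvalues of $\hO_i^{-1}\Omega_i$. Put $e_n^2=n^{-1}\sum_iD_i$.

Fix $\eta>0$. The map $\nabla g_0$ is Lipschitz on the matrices with eigenvalues in $[1/L_0,L_0]$, so the functions $\nabla g_0(\E(YY'|Z=\cdot))$ form a totally bounded set. Each of them is within $\eta$, in $L^2(P_Z)$, of a member $\Theta$ of a fixed finite set of symmetric matrix functions with entries in $\mathcal W$. Then
\[
e_n^2\le\frac1n\sum_i\ip{\Omega_i-\hO_i}{\Theta(Z_i)-\nabla g_0(\hO_i)}
+e_n\Big(\frac1n\sum_i\|\nabla g_0(\Omega_i)-\Theta(Z_i)\|^2\Big)^{1/2}.
\]
Apply Lemma \ref{lem:cal} to $I$ and $J$ with the last two functions in \eqref{tests}, and use \eqref{psi} and \eqref{rkhs}. The first term has expectation at most $c_\eta C\eps$, where $c_\eta$ depends only on the finite set. This tends to zero for both choices of $L$. Thus $\E e_n^2\le o(1)+\eta(\E e_n^2)^{1/2}$. As $\eta$ is arbitrary, $\E e_n^2\to0$ uniformly, which proves the first claim.

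For a unit vector $b$, the ratio $v_i=b'\Omega_ib/b'\hO_ib$ lies between the smallest and the largest $\rho_{ir}$. Hence $(\sqrt{v_i}-1)^2\le v_i+v_i^{-1}-2\le D_i$. The difference between the square roots of the two statistics is at most
\[
\Big\|\sum_i(\sqrt{v_i}-1)(b'\Omega_ib)^{-1/2}\,(Y_i'b)\,\phi_i\Big\| .
\]
Split $Y_i'b$ into its conditional mean and a centered part. Given $\bZ$ and the coins, $v_i$ depends only on earlier observations. The centered parts therefore contribute a martingale with second moment at most $\E e_n^2$. The means contribute at most $L_0^{1/2}e_n(\sum_i\E(Y_i'b|Z_i)^2)^{1/2}$. The expectation of the display is thus at most $(\E e_n^2)^{1/2}(1+L_0^{1/2}d_n(\beta))$. \qed

\subsection{Proof of Theorem \ref{th:power}}

After a linear change of $\Phi$ we may assume $\E\Phi(Z)\Phi(Z)'=\mI$. For a unit vector $b$, put $\vartheta=A_n'b$, so that $d_n(\beta)=\sqrt n\|\vartheta\|$. Let $g_b(\Omega)=(b'\Omega b)^{-1/2}$ and $\varepsilon_i=Y_i-\E(Y_i|Z_i)$. Then
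\[
\HICM(\beta)^{1/2}\ge\Big\|\sum_ig_b(\hO_i)\,\vartheta'\Phi(Z_i)\,\phi_i\Big\|-\Big\|\sum_ig_b(\hO_i)\,\varepsilon_i'b\,\phi_i\Big\| .
\]

The sum in the second term equals $\int\check g_b(\omega)R(\omega)b\,d\omega$, where $R(\omega)=\sum_ie^{\im\ip{\omega}{\hO_i}}\phi_i\varepsilon_i'$. Its norm is at most $\mathcal N(g_b)(\int\|R\|^2\pi)^{1/2}$, and $\mathcal N(g_b)\le C$. Each $R(\omega)$ is a sum of martingale differences, so $\E\|R(\omega)\|^2\le C$. The second term is therefore $O_p(1)$ uniformly in $b$.

For the first term, choose a vector function $\Theta$ with entries in $\mathcal W$ such that $\E\|\Phi(Z)-\Theta(Z)\|^2\le(4L)^{-2}$. We have $g_b(\hO_i)\in[L^{-1/2},L^{1/2}]$. By the law of large numbers and the Cauchy--Schwarz inequality, uniformly in $b$,
\[
\frac1n\sum_ig_b(\hO_i)\,\vartheta'\Phi(Z_i)\,\vartheta'\Theta(Z_i)
\ge\Big(L^{-1/2}-\frac{L^{1/2}}{4L}-o_p(1)\Big)\|\vartheta\|^2 .
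\]
Apply \eqref{rkhs} with $g=\vartheta'\Theta$, whose norm is at most a fixed multiple of $\|\vartheta\|$. With probability tending to one, the first term is at least $c_0d_n(\beta)$ for all $\beta$, where $c_0>0$ is fixed. Hence $\inf_{\mathcal B_n}\HICM(\beta)\to\infty$ in probability. Since $\tr W=1$, Markov's inequality gives $c_{1-\alpha}(\bZ)\le1/\alpha$, and the result follows. \qed

\subsection{Proof of Proposition \ref{prop}}

Here $\HICM(0)=S'WS$ with $S_i=u_i(\sum_j\ell_{ij}u_j^2)^{-1/2}$, and the sum in parentheses lies in $[1,4]$. Since $nh^k\asymp n^{4/(k+4)}$, Bernstein's inequality and a union bound show that, with probability tending to one, $\sum_mK((Z_i-Z_m)/h)\asymp nh^k$ uniformly in $i$. Fix such a $\bZ$. Then $\ell_{ii}\asymp1/(nh^k)$ and $\max_j\sum_i\ell_{ij}=O(1)$.

Put $R_i=\sum_{j\ne i}\ell_{ij}u_j^2$. The derivative of $x^{-1/2}$ is at most $-1/16$ on $[1,4]$, so
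\[
\E(S_i|\bZ,R_i)=\tfrac23\big[(R_i+4\ell_{ii})^{-1/2}-(R_i+\ell_{ii})^{-1/2}\big]\le-\ell_{ii}/8 .
\]
By the density property in the proof of Theorem \ref{th:oracle}, there is $g\in\mathcal W$ with $1\le g\le2$ on $[0,1]^k$. Let $X=n^{-1/2}\sum_ig(Z_i)S_i$. Then $-\E(X|\bZ)$ is at least of order
\[
(\sqrt n\,h^k)^{-1}\asymp n^{(k-4)/(2k+8)}\to\infty .
\]
Changing $u_j$ changes $S_j$ by at most $3$, and changes any other $S_i$ by at most $3\ell_{ij}$. It therefore changes $X$ by $O(n^{-1/2})$, and the Efron--Stein inequality gives $\operatorname{Var}(X|\bZ)=O(1)$. By \eqref{rkhs}, $\HICM(0)\ge X^2/\|g\|_w^2\to\infty$ in probability, while $c_{1-\alpha}(\bZ)\le1/\alpha$. \qed

\end{document}
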